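# Sharp Global Error Bounds for Denoising Energy Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising energy matching (DEM) trains a diffusion sampler by regressing on a $K$-sample Monte Carlo estimate of the noised score. Its original guarantee is an error of order $K^{-1/2}$ at one fixed point, with a constant that blows up in the tails. We bound the error over the whole noised distribution, assuming only that the energy gradient has a finite $q$-th moment under the target. For every $q>2$ we determine the worst-case truncated squared error, jointly in $K$ and the noise level, up to constants depending on $q$ and the dimension $d$. The rate changes form at $q=d/2+1$, $d+2$ and $2d+2$, and the Monte Carlo rate holds if and only if $q\ge 2d+2$. With six more moments, the diffusion driven by the minimizer of the DEM loss reaches the target within $O(1/K)$ in total variation, and this order is attained. The results cover the double-well and Lennard-Jones energies.

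## 1 Introduction

Sampling from a Boltzmann density $p\propto e^{-\mathcal E}$ without data is a basic task in the study of many-body systems. A diffusion sampler reduces it to computing the scores of the noised densities $p_t$. Akhound-Sadegh et al. (2024) estimate these scores from $K$ evaluations of $\mathcal E$ and $\nabla\mathcal E$, and fit a network to the estimate $S_K$. Their main result (their Proposition 1) assumes sub-Gaussian weights and weight gradients, and gives
$$|S_K(x,t)-\nabla\log p_t(x)|\le c(x)\log(1/\delta)/\sqrt K$$
with probability $1-\delta$ at a fixed $x$.

Training and sampling use the score at random points $x\sim p_t$. The constant produced by that proof contains the factor $1/p_t(x)$, which is not integrable under $p_t$, so the bound cannot be averaged. The strongest averaged bound we know for an estimator of this type is due to Vacher et al. (2025). It concerns a gradient-free variant and requires the Hessian of $\mathcal E$ to be bounded above, which fails for the particle systems that motivated DEM. This leaves a question:

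> *How accurate is DEM over the whole noised distribution, and how accurate is the sampler it defines?*

**Present work.** We answer both parts using only moments of the force $-\nabla\mathcal E$ (Table 1). We replace $c(x)$ by an explicit constant and find exactly how many moments make it square-integrable. We then determine the worst-case averaged error for every moment order above two. Finally we bound the error of the sampler. The main tool is an upper envelope for the importance weights that involves no second derivatives.

*Table 1. Dependence on $K$. The first row holds at a fixed point, and the others are global.*

| Result | Main assumption | Quantity | Bound |
|---|---|---|---|
| Akhound-Sadegh et al. (2024) | sub-Gaussianity | squared error of $S_K$ | $c(x)^2\log^2(1/\delta)/K$ |
| Vacher et al. (2025) | Hessian bound, dissipativity | mean squared error, gradient-free estimator | $O(\log K/K)$ |
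| Proposition 1 | $2d+2$ moments | mean squared error, clipped $S_K$ | $O(1/K)$ |
| Proposition 2 | any $q>2$ moments | truncated squared error of $S_K$ | exact order |
| Propositions 3, 4 | $2d+8$ moments | total variation error of the sampler | $O(1/K)$, attained |

## 2 Background and preliminaries

Throughout, $p\propto e^{-\mathcal E}$ is a locally Lipschitz probability density on $\mathbb R^d$ that is positive almost everywhere. The energy may be infinite on a null set. We write
$$g=-\nabla\mathcal E,\qquad \Lambda_q=\Big(\int|g|^q\,p\Big)^{1/q},$$
and always assume $\Lambda_q<\infty$ for some $q>2$. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $d$ and $q$ unless stated otherwise. The standard Gaussian density is $\phi$.

### 2.1 Denoising diffusion

We use the noise variance as time. Let $Y\sim p$, let $B$ be an independent Brownian motion, and put $X_t=Y+B_t$ and $Z=B_t/\sqrt t$. The density $p_t$ of $X_t$ has score
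$$s_t(x)=\nabla\log p_t(x)=\mathbb E[g(Y)\mid X_t=x]=-t^{-1/2}\,\mathbb E[Z\mid X_t=x].\tag{1}$$
The reversed process $(X_{T-\tau})_{\tau\le T}$ is a diffusion with drift $s_{T-\tau}$ and unit diffusion coefficient. Other variance-exploding schedules are time changes of this one.

### 2.2 Importance sampling

Let $\mathbb E_x$ denote expectation over independent $y,y_1,\dots,y_K\sim\mathcal N(x,tI)$. The DEM estimator is
$$S_K(x,t)=\frac{\sum_i p(y_i)g(y_i)}{\sum_i p(y_i)}.$$
Put $w=p(y)/p_t(x)$ and $\xi=w\,(g(y)-s_t(x))$. Bayes' rule gives $\mathbb E_x[wh(y)]=\mathbb E[h(Y)\mid X_t=x]$, so $\mathbb E_xw=1$ and $\mathbb E_x\xi=0$. With bars denoting averages over the $K$ samples,
$$S_K-s_t=\bar\xi/\bar w.$$
Define
$$\rho_t(x)=\mathbb E_xw^2\ge1,\qquad V_t(x)=\mathbb E_x|\xi|^2.$$
The standard lower-tail bound for nonnegative variables (Maurer, 2003) gives
$$\mathbb P_x(\bar w<1/2)\le e^{-K/(8\rho_t(x))}.\tag{2}$$
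Under $\mathbb E$ without a subscript, $x$ is replaced by $X_t$ and $w$ means $p(Y)/p_t(X_t)$. *Clipping at radius $\Gamma$* means projecting onto the centered ball of radius $\Gamma$.

## 3 Global error of Denoising Energy Matching

There are two obstacles to a global bound.

**(C1)** For every $K$ there are points $x$ at which the samples miss the mass that determines the score. We must weigh these failures against their probability (§3.1).

**(C2)** The usual analysis of diffusion samplers uses the mean squared bias of the drift, which is too large to give the true rate (§3.2).

All proofs are in Appendix A.

### 3.1 Score estimation with a Boltzmann target (C1)

The relevant parameter is $\sqrt t\,\Lambda_q$, the noise level measured against the length scale of the energy.

**Proposition 1.** *Let $t>0$ and $a\ge1$.*

*(i) Suppose $p(y)$ and $|\nabla p(y)|$ are sub-Gaussian under $\mathbb P_x$. There is $K_0=K_0(p,x,t)$ such that, for $\delta\in(0,1)$ and $K\ge K_0\log(4d/\delta)$, with probability at least $1-\delta$,*
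$$|S_K(x,t)-s_t(x)|\le4\sqrt{V_t(x)\log(4d/\delta)/K}.$$

*(ii) The supremum of $t\int V_t\,p_t$ over all targets with $\sqrt t\,\Lambda_q\le a$ is of order $a^{2d+2}$ if $q\ge2d+2$. It is infinite if $2<q<2d+2$.*

*(iii) Suppose $\sqrt t\,\Lambda_{2d+2}\le a$, and let $\widetilde S_K$ be $S_K$ clipped at radius $\sqrt{8\log(eK)/t}$. Then for every $K\ge1$,*
$$\mathbb E|\widetilde S_K(X_t,t)-s_t(X_t)|^2\le\frac{Ca^{2d+2}}{tK}.$$

Part (i) is a routine refinement of the original proposition, whose proof also takes $K\gtrsim\log(1/\delta)$. It identifies the constant, which by the central limit theorem cannot be of smaller order than $\sqrt{V_t(x)}$. Parts (ii) and (iii) are new, and they do not use sub-Gaussianity.

Without clipping, the mean squared error can be infinite. For example, $S_1$ has infinite variance for a Lennard-Jones energy. We therefore measure the unmodified estimator by
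$$R_K(p,t)=\mathbb E\min\{1,\;t\,|S_K(X_t,t)-s_t(X_t)|^2\}.$$
Let $R^*(K,q,a)$ be the supremum of $R_K(p,t)$ over targets with $\sqrt t\,\Lambda_q\le a$. By scaling, it does not depend on $t$. Our main result determines its order.

**Proposition 2.** *Let $q>2$, $a\ge1$ and $K\ge1$. Put $\ell=\log(e+K/a^{d+2})$ and $\bar q=\min\{q,2d+2\}$. Then $R^*(K,q,a)\asymp\min\{1,\mathcal R\}$, where*
$$\mathcal R=\begin{cases}a^q\,K^{-(q-1)/d},& q\le d/2+1,\\[2pt] a^q\,K^{-q/(d+2)},& d/2+1<q<d+2,\\[2pt] K^{-1}\min\{a^{d+2}\ell^{d/2},\;a^{\bar q}\ell^{\,d+1-\bar q/2}\},& q\ge d+2.\end{cases}$$

For fixed $a$, the error is $O(1/K)$ exactly when $q\ge2d+2$. For $d+2\le q<2d+2$ the factor $(\log K)^{d+1-q/2}$ is unavoidable, and below $d+2$ the loss is polynomial. For all $q\ge d+2$, the number of samples needed to reach a fixed small error is of order $a^{d+2}$.

Markov's inequality now gives a version of the original bound with no dependence on $x$. If $\sqrt t\,\Lambda_{2d+2}\le a$ and $K\ge Ca^{2d+2}/\delta$, then with probability at least $1-\delta$ over $X_t$ and the samples,
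$$|S_K(X_t,t)-s_t(X_t)|\le Ca^{d+1}/\sqrt{t\delta K}.$$

### 3.2 Sampling with the regression target (C2)

Fix a largest variance $T$. In this subsection $\widetilde S_K$ is $S_K$ clipped at a radius $\Gamma\in[K/\sqrt T,\infty]$, where $\Gamma=\infty$ means no clipping. The regression loss is minimized by $m_K(x,t)=\mathbb E_x\widetilde S_K$. For a measurable drift $s_\theta$, set
$$\mathcal L_0=\int_0^T\mathbb E|\widetilde S_K(X_t,t)|^2dt,\qquad \varepsilon^2=\int_0^T\mathbb E|s_\theta(X_t,t)-m_K(X_t,t)|^2dt.$$
Thus $\mathcal L_0$ is the DEM loss of the zero network and $\varepsilon^2$ is the excess loss of $s_\theta$, both with training points drawn from $p_t$. Let $\widehat X$ be any weak solution on $[0,T]$ of
$$d\widehat X_\tau=s_\theta(\widehat X_\tau,T-\tau)\,d\tau+d\widehat B_\tau$$
whose drift is almost surely square-integrable in time.

**Proposition 3.** *Suppose $a\ge\max\{1,\sqrt T\Lambda_{2d+8}\}$ and $\mathcal L_0\le K^\nu$ for some $\nu>0$. Then*
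$$\mathrm{TV}(\operatorname{Law}\widehat X_T,\,p)\le C_{d,\nu}\Big(\mathrm{TV}(\operatorname{Law}\widehat X_0,\,p_T)+\varepsilon+\frac{a^{2d+8}}K\Big).$$
*The same bound holds between the path laws of $\widehat X$ and $(X_{T-\tau})_{\tau\le T}$.*

With $\Gamma=K/\sqrt T$, the condition on $\mathcal L_0$ holds automatically with $\nu=2$. The moment bound is then the only assumption on the target beyond those of §2.

**Proposition 4.** *Let $p=\mathcal N(0,I)$ and $\Gamma=\infty$.*

*(i) If $T\ge1$, $s_\theta=m_K$ and $\widehat X_0\sim p_T$, then*
$$\liminf_{K\to\infty}K\cdot\mathrm{TV}(\operatorname{Law}\widehat X_T,p)\ge c_d\,T^d.$$

*(ii) For each $t>0$, $\;\mathbb E|m_K(X_t,t)-s_t(X_t)|^2\ge K^{-1-1/t-o(1)}$ as $K\to\infty$.*

In this example $a\asymp\sqrt T$. Part (i) shows that the order $1/K$ in Proposition 3 is optimal, and that the exponent of $a$ cannot be lowered below $2d$.

Part (ii) explains (C2). The $1/K$ decay of the bias observed by Akhound-Sadegh et al. holds pointwise, but it fails in $L^2(p_t)$ once $t>1$. At large noise the root mean squared bias is almost $K^{-1/2}$, so Girsanov's theorem followed by Pinsker's inequality cannot prove Proposition 3. We instead control the largest bias along a trajectory.

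## 4 Benchmark energies

The original experiments use a Gaussian mixture, a double-well potential, and Lennard-Jones potentials with harmonic confinement. We take the usual sign for the Lennard-Jones potential, repulsive at short range, and consider particle systems on the subspace of zero center of mass.

Appendix B shows that all these energies have $\Lambda_q<\infty$ for every $q$, and satisfy $\mathcal L_0\le K^3$ for large $K$ without clipping. Propositions 2 and 3 therefore apply to the unmodified estimator on each of them. Neither particle potential has a Hessian that is bounded above.

## 5 Related work

**Self-normalized importance sampling.** Bias and error bounds for a fixed target and proposal are well developed (Agapiou et al., 2017; Deligiannidis et al., 2024). Daudel and Roueff (2024) study gradient estimators of the same form as $S_K$. OuYang et al. (2026) give pointwise bounds for DEM and its energy-based variant. These works concern a fixed $x$, and our pointwise steps follow their methods.

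**Monte Carlo diffusion samplers.** The first identity in (1) is the target score identity (De Bortoli et al., 2024). The closest work to ours is Vacher et al. (2025), who also proceed by integrating the second moment of the weights against $p_t$. They assume dissipativity and $\nabla^2\mathcal E\preceq\beta I$. The Hessian bound alone is stronger than our assumption: integrating
$$p(y+h)\ge p(y)e^{h\cdot g(y)-\beta|h|^2/2}$$
over $y$ shows that $g(Y)$ is sub-Gaussian, so $\Lambda_q\le C\sqrt\beta$ for every $q$. Their estimator needs no gradients, and they treat time discretization, which we do not.

Analyses of Schrödinger–Föllmer samplers typically assume that the ratio of the target to a Gaussian is Lipschitz and bounded below (Jiao et al., 2021). For such a sampler, Wang and Zhang (2026) obtain a Monte Carlo term of order $1/K$ in total variation. The contribution of Proposition 3 is to obtain this order for DEM from moments of the force, for targets that may vanish and have light tails.

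**Smoothed empirical measures.** The integral $\int(\rho_t-1)p_t$ is the $\chi^2$-information between $Z$ and $X_t$. The analogous quantity for $Y$ and $X_t$ governs the convergence of Gaussian-smoothed empirical measures (Goldfeld et al., 2020), where logarithmic corrections also occur (Block et al., 2022).

**Analytic tools.** Lemma 1 below rests on the maximal-function description of Sobolev functions (Hajłasz, 1996). The mean-square Girsanov analysis of diffusion samplers is that of Chen et al. (2023). Our stopped version follows an idea from the theory of variation distance on filtered spaces (Kabanov et al., 1986).

## 6 Conclusion

Moments of the force determine the worst-case global accuracy of DEM, and the Monte Carlo rate requires exactly $2d+2$ of them. The resulting sampler has error of order $1/K$ even though its drift has a larger mean-square bias.

Our constants depend on $d$, and the lower bounds concern this estimator only. We have not analyzed the replay buffer or time discretization. The best exponent of $a$ in Proposition 3 lies between $2d$ and $2d+8$ and remains open.

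## References

- Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., Stuart, A. M. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 2017.
- Akhound-Sadegh, T., Rector-Brooks, J., Bose, A. J., et al. Iterated denoising energy matching for sampling from Boltzmann densities. *ICML*, 2024.
- Block, A., Jia, Z., Polyanskiy, Y., Rakhlin, A. Rate of convergence of the smoothed empirical Wasserstein distance. arXiv:2205.02128, 2022.
- Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., Zhang, A. Sampling is as easy as learning the score. *ICLR*, 2023.
- Daudel, K., Roueff, F. Learning with importance weighted variational inference. arXiv:2410.12035, 2024.
- De Bortoli, V., Hutchinson, M., Wirnsberger, P., Doucet, A. Target score matching. arXiv:2402.08667, 2024.
- Deligiannidis, G., Jacob, P. E., Khribch, E. M., Wang, G. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, 2024, revised 2026.
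- Goldfeld, Z., Greenewald, K., Polyanskiy, Y., Weed, J. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.
- Hajłasz, P. Sobolev spaces on an arbitrary metric space. *Potential Analysis*, 1996.
- Jiao, Y., Kang, L., Liu, Y., Zhou, Y. Convergence analysis of Schrödinger–Föllmer sampler without convexity. arXiv:2107.04766, 2021.
- Kabanov, Y. M., Liptser, R. S., Shiryaev, A. N. On the variation distance for probability measures defined on a filtered space. *Probab. Theory Relat. Fields*, 1986.
- Maurer, A. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 2003.
- OuYang, R., Qiang, B., Hernández-Lobato, J. M. BNEM: a Boltzmann sampler based on bootstrapped noised energy matching. *TMLR*, 2026.
- Vacher, A., Chehab, O., Korba, A. Sampling from multi-modal distributions with polynomial query complexity in fixed dimension via reverse diffusion. arXiv:2501.00565, 2025.
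- Wang, X., Zhang, X. Total variation error bounds for Schrödinger–Föllmer samplers. arXiv:2611.12447, 2026.

## Appendix A. Proofs of propositions

Replacing $Y$ by $Y/\sqrt t$ multiplies $\Lambda_q$, $S_K$ and $s_t$ by $\sqrt t$. In §A.1–A.3 we therefore take $t=1$ and write $X,s,\rho,V$ for $X_1,s_1,\rho_1,V_1$. Superscripts on vectors denote coordinates. By (1) and Jensen's inequality,
$$\mathbb Ee^{|s(X)|^2/4}\le\mathbb Ee^{|Z|^2/4}\le C.\tag{3}$$

The function $\psi=p^{1/q}$ is continuous and belongs to $W^{1,q}(\mathbb R^d)$, with $q\nabla\psi=\psi g$. This follows by letting $\epsilon\downarrow0$ in the locally Lipschitz functions $(p+\epsilon)^{1/q}-\epsilon^{1/q}$.

### A.1 Auxiliary lemmas

**Lemma 1 (envelope for the weights).** *Let $q\ge d+2$, $a\ge1$ and $\Lambda_q\le a$. There is a function $U\ge1+|g|$ with $\mathbb E\,U(Y)^q\le Ca^q$ such that, for almost every $y$ and all $z$,*
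$$p\ge p(y)/4\ \text{ on the ball }\mathbb B(y,1/U(y)),\tag{4}$$
$$\frac{p(y)}{p_1(y+z)}\le C\,U(y)^d\exp\Big(\frac{|z|^2}2-\frac{|z|}{4U(y)}\Big).\tag{5}$$

*Proof.* Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and put $H=(\mathcal M|\nabla\psi|^{d+1})^{1/(d+1)}$. Since $q>d+1$, the maximal theorem gives $\|H\|_q\le C\|\nabla\psi\|_q\le Ca$. Morrey's inequality on $\mathbb B(y,r)$ gives
$$|\psi(y')-\psi(y)|\le C_1rH(y)\quad\text{for }|y'-y|\le r,$$
where we may take $C_1\ge1$.

Set $U=1+C_1qH/\psi$. The moment bound follows from $p=\psi^q$, and $U\ge1+|g|$ holds at Lebesgue points. On $\mathbb B(y,1/U)$ we have $\psi\ge(1-1/q)\psi(y)$. Since $(1-1/q)^q\ge1/4$, this proves (4).

Now let $v$ range over the ball of radius $1/(4U)$ centered at $z/(2U|z|)$, with any direction if $z=0$. There $|v|\le1/U\le1$ and $v\cdot z\ge|z|/(4U)$, so
$$p(y+v)\phi(z-v)\ge\tfrac14\,p(y)\,\phi(z)\,e^{|z|/(4U)-1/2}.$$
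Integrating over this ball gives (5). ∎

**Lemma 2.** *In the setting of Lemma 1, write $U=U(Y)$ and $F=U+|Z|+|s(X)|$. For $L\in[1,\infty]$,*
$$\mathbb E[wF^2\mathbf 1_{|Z|\le L}]\le C\,\mathbb E[U^{d+2}\min(U,L)^d].$$

*Proof.* Where $|s(X)|\le2(U+|Z|)$, we have $F\le3(U+|Z|)$. Condition on $Y$ and use (5). The factor $e^{|z|^2/2}$ cancels the Gaussian density, leaving at most
$$CU^d\int_{|z|\le L}(U+|z|)^2e^{-|z|/(4U)}dz\le CU^{d+2}\min(U,L)^d.$$
Elsewhere $U$ and $|Z|$ are at most $|s(X)|/2$. Then (5) gives $wF^2\le C|s|^{d+2}e^{|s|^2/8}\le Ce^{|s|^2/4}$, which has bounded expectation by (3). ∎

Tile $\mathbb R^d$ by unit cubes $Q$, and put $\mu_Q=\int_Qp$ and $I_Q=\int_Qp\,(1+|g|^q)$. Then $\mu_Q\le I_Q$ and $\sum_Q\mu_Q=1$. If $\Lambda_q\le a$ and $a\geq 1$, also $\sum_QI_Q\le2a^q$.

**Lemma 3.** *Let $1<r\le2<q$ and suppose $\kappa:=1-1/r\le(q-1)/d$. Put $\beta=(1+d\kappa)/q$. Then*
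$$\|\nabla p\|_{L^r(Q)}\le C\mu_Q^{1-\beta}I_Q^\beta,\qquad\|p\|_{L^r(Q)}\le C\mu_Q^{1-b}I_Q^b\quad\text{for all }b\ge\beta-1/q,$$
*where $C$ may also depend on $r$.*

*Proof.* Suppose $q\le k<\infty$ and $\vartheta=d(1/q-1/k)\le1$. The Gagliardo–Nirenberg inequality on a cube states that
$$\|\psi\|_{L^k(Q)}\le C\|\psi\|_{L^q(Q)}^{1-\vartheta}\|\psi\|_{W^{1,q}(Q)}^\vartheta\le C\mu_Q^{(1-\vartheta)/q}I_Q^{\vartheta/q}.$$
Hölder's inequality gives $\|\nabla p\|_r\le q\|\psi\|_k^{q-1}\|\nabla\psi\|_q$ with $(q-1)/k=1/r-1/q$. For this $k$ we have $\vartheta=d\kappa/(q-1)\le1$, and the first bound follows. For the second, use $\|p\|_r=\|\psi\|_{qr}^q$, where $\vartheta=d\kappa/q=\beta-1/q$, and then $\mu_Q\le I_Q$. ∎

The next two lemmas serve the lower bounds.

**Lemma 4 (dilution).** *Let $\Phi(p)$ denote either $R_K(p,1)$ or $\int Vp_1$. For $a\ge1$ and any finite Gaussian mixture $p_*$,*
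$$\sup_{\Lambda_q(p)\le a}\Phi(p)\ge\epsilon\,\Phi(p_*),\qquad\epsilon=\tfrac12\min\{1,\,a^q/\Lambda_q(p_*)^q\}.$$

*Proof.* Take a Gaussian $p_\circ$ so wide that $\Lambda_q(p_\circ)^q\le1/2$, and set $p=\epsilon p_*+(1-\epsilon)p_\circ(\cdot-h)$. The functional $\Lambda_q^q=\int|\nabla p|^q/p^{q-1}$ is convex, so $\Lambda_q(p)\le a$.

As $|h|\to\infty$, the functions $p,\nabla p,p_1,\nabla p_1$ converge pointwise to $\epsilon$ times their counterparts for $p_*$. The quantities $w$, $g$, $s$ and $S_K$ are unchanged when $p$ is multiplied by a constant. Fatou's lemma finishes the proof. ∎

**Lemma 5.** *Let $p=\mathcal N(0,u^{-2}I)$ with $u\ge1$. Then $\Lambda_q\asymp u$. For $|x|\le u$ and $k\in\{2,4\}$,*
$$p_1(x)\asymp\phi(x),\qquad\mathbb E_x(\xi^1)^k\asymp u^k\big(u^d/\phi(x)\big)^{k-1}.$$

*Proof.* Substitute $y=v/u$, so that $p(y)=u^d\phi(v)$ and $g(y)=-uv$. For $|x|\le u$,
$$e^{-|v|-|v|^2/2}\le\phi(x-v/u)/\phi(x)\le e^{|v|}.$$
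This gives $p_1(x)\asymp\phi(x)$. Moreover,
$$\mathbb E_x(\xi^1)^k=\frac{u^{d(k-1)+k}}{p_1(x)^k}\int\phi(x-v/u)\,\phi(v)^k\,(v^1+s^1(x)/u)^k\,dv.$$
Since $|s(x)|\le|x|\le u$, the integral is of order $\phi(x)$. ∎

### A.2 Proof of Proposition 1

**(i)** Put $v_j=\mathbb E_x(\xi^j)^2$, so that $\sum_jv_j=V(x)$. Each $\xi^j$ is centered and has a finite moment generating function. Hence $\log\mathbb E_xe^{h\xi^j}\le h^2v_j$ for all small $|h|$.

If $v_j>0$, apply Chernoff's bound with $h^2=\log(4d/\delta)/(Kv_j)$, which is small enough when $K_0$ is large. It gives
$$|\bar\xi^j|\le2\sqrt{v_j\log(4d/\delta)/K}$$
outside an event of probability $\delta/(2d)$. If also $K_0\ge8\rho(x)$, then (2) gives $\bar w\ge1/2$ outside an event of probability $\delta/2$. A union bound completes the proof.

**(ii)** For $q\ge2d+2$, Lemma 2 with $L=\infty$ gives
$$\int Vp_1=\mathbb E\big[w|g(Y)-s(X)|^2\big]\le\mathbb E[wF^2]\le Ca^{2d+2}.$$
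For the Gaussian in Lemma 5, integrating over $|x|\le u$ gives $\int Vp_1\ge cu^{2d+2}$. By Lemma 4, the supremum is at least $c\,a^qu^{2d+2-q}$ for every $u\ge a$. Take $u=a$ if $q\ge2d+2$, and let $u\to\infty$ otherwise.

**(iii)** Let $\Pi$ denote clipping at $\Gamma=\sqrt{8\log(eK)}$. By (3),
$$\mathbb E|\Pi s(X)-s(X)|^2\le Ce^{-\Gamma^2/8}\le C/K.$$
Since $\Pi$ is 1-Lipschitz, (2) gives
$$\mathbb E_x|\Pi S_K-\Pi s|^2\le\frac{4V}K+32\log(eK)\,e^{-K/(8\rho)}\le\frac CK\big(V+\rho\log(e\rho)\big).$$
The last step uses $\log(eK)\le(1+K/\rho)\log(e\rho)$.

Now $\rho(X)=\mathbb E[w\mid X]$, so Jensen's inequality gives $\mathbb E[\rho\log(e\rho)]\le\mathbb E[w\log(ew)]$. By (5), $\log(ew)\le CF^2$. Lemma 2 thus bounds both terms by $Ca^{2d+2}/K$. ∎

### A.3 Proof of Proposition 2

Let $\zeta=(w,\xi)\in\mathbb R^{1+d}$ and $\Delta=\bar\zeta-\mathbb E_x\zeta=(\bar w-1,\bar\xi)$. If $\bar w\ge1/2$, then $|S_K-s|\le2|\Delta|$. Otherwise $2|\Delta|\ge1$. Hence
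$$R_K\le4\,\mathbb E\min\{1,|\Delta|^2\}.\tag{6}$$

**Upper bound for $2<q<d+2$.** Choose $r$ so that $\kappa=1-1/r=\min\{1/2,(q-1)/d\}$. The exponent $\beta$ of Lemma 3 equals $1$ if $q\le d/2+1$, and $(d+2)/(2q)$ otherwise. In both cases $1/r<\beta\le1$, and $\kappa/\beta$ is the exponent of $1/K$ in the statement.

Write $\|\cdot\|_{r,x}$ for the $L^r(\mathbb P_x)$ norm. The von Bahr–Esseen inequality states that $\mathbb E|\sum_i\eta_i|^r\le2\sum_i\mathbb E|\eta_i|^r$ for independent centered real variables and $1\le r\le2$. Applied to each coordinate, it gives $\|\Delta\|_{r,x}\le CK^{-\kappa}\|\zeta\|_{r,x}$. Since $1/\beta<r\le2$, (6) yields
$$R_K\le CK^{-\kappa/\beta}\int\|\zeta\|_{r,x}^{1/\beta}\,p_1(x)\,dx.\tag{7}$$

We claim that if $1/r<b\le1$ and $\|h\|_{L^r(Q)}\le C\mu_Q^{1-b}I_Q^b$ for every $Q$, then
$$\int\big\|h/p_1(x)\big\|_{r,x}^{1/b}\,p_1(x)\,dx\le Ca^q.\tag{8}$$
Let $\phi_Q^+(x)$ and $\phi_Q^-(x)$ be the maximum and minimum of $\phi(x-\cdot)$ on $Q$. We use $1/(rb)<1$ to split the sum over cubes. In the term for $Q$ we use $p_1\ge\mu_Q\phi_Q^-$ and $1-1/b\le0$. This bounds the integrand:
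$$p_1^{1-1/b}\,(\phi*|h|^r)^{1/(rb)}\le\sum_Q(\mu_Q\phi_Q^-)^{1-1/b}(\phi_Q^+)^{1/(rb)}\|h\|_{L^r(Q)}^{1/b}\le C\sum_QI_Q\,(\phi_Q^-)^{1-1/b}(\phi_Q^+)^{1/(rb)}.$$
The two Gaussian exponents sum to $1-\kappa/b$, which is positive because $\kappa\le1/2<b$. The last product therefore has a finite integral in $x$, the same for every $Q$. This proves (8).

Fix $b\in(1/r,\beta)$ with $b\ge\beta-1/q$. We have $\|\zeta\|_{r,x}\le\|wg\|_{r,x}+(1+|s|)\|w\|_{r,x}$, so Young's inequality gives
$$\|\zeta\|_{r,x}^{1/\beta}\le C\Big(\|wg\|_{r,x}^{1/\beta}+\|w\|_{r,x}^{1/b}+(1+|s(x)|)^{1/(\beta-b)}\Big).$$
By Lemma 3 and (8), applied with $h=|\nabla p|$ and $h=p$, the first two terms integrate to at most $Ca^q$. The third integrates to a constant by (3). Now (7) gives the upper bound.

**Upper bound for $q\ge d+2$.** We may assume $K\ge a^{d+2}$, since otherwise $\mathcal R\ge1$. Put $L=\sqrt{8\ell}$ and split $\zeta$ into
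$$\zeta_1=\zeta\,\mathbf 1_{|y-x|\le L},\qquad\zeta_2=w\,(1,-s)\,\mathbf 1_{|y-x|>L},\qquad\zeta_3=w\,(0,g)\,\mathbf 1_{|y-x|>L}.$$
Let $\Delta_j$ be the corresponding centered averages. Then
$$\min\{1,|\Delta|^2\}\le3\big(|\Delta_1|^2+|\Delta_2|+|\Delta_3|\big).$$

For $k\in\{d+2,\bar q\}$ we have $U^{d+2}\min(U,L)^d\le U^kL^{2d+2-k}$. Lemma 2 therefore gives
$$\mathbb E|\Delta_1|^2\le K^{-1}\,\mathbb E[wF^2\mathbf 1_{|Z|\le L}]\le Ca^k\ell^{\,d+1-k/2}/K.$$
By Cauchy–Schwarz and (3),
$$\mathbb E|\Delta_2|\le2\,\mathbb E\big[(1+|s(X)|)\mathbf 1_{|Z|>L}\big]\le Ce^{-L^2/8}.$$
For the third term use $\phi(z)\mathbf 1_{|z|>L}\le e^{-L^2/4}e^{-|z|^2/4}$. Then apply Lemma 3 with $r=2$, and Hölder's inequality for the sum over cubes:
$$\mathbb E|\Delta_3|\le\frac1{\sqrt K}\int\Big(\int_{|y-x|>L}\phi(x-y)|\nabla p(y)|^2dy\Big)^{1/2}dx\le\frac{Ce^{-L^2/8}}{\sqrt K}\sum_Q\|\nabla p\|_{L^2(Q)}\le Ce^{-L^2/8}\sqrt{\frac{a^{d+2}}K}.$$
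Since $e^{-L^2/8}\le a^{d+2}/K\le1$, the last two terms are at most $Ca^{d+2}/K\le C\mathcal R$. Choosing the better $k$ gives the upper bound.

**Lower bounds.** Fix $x$ and put $v=\mathbb E_x(\xi^1)^2$. If $\mathbb E_x(\xi^1)^4\le C_2Kv^2$, then
$$\mathbb E_x\min\{1,|S_K-s|^2\}\ge c(C_2)\min\{1,v/K\}.\tag{9}$$
Indeed, $\mathbb E_x(\bar\xi^1)^4\le(C_2+3)v^2/K^2$. By the Paley–Zygmund inequality, $(\bar\xi^1)^2\ge v/(2K)$ with probability at least $\pi_0=1/(4C_2+12)$. By Markov's inequality, $\bar w>2/\pi_0$ with probability at most $\pi_0/2$. Together these give (9).

*A narrow mode.* Take $p_*=\mathcal N(0,u^{-2}I)$ with $1\le u\le K^{1/(d+2)}$, and put $\ell_u=\log(e+K/u^{d+2})$. On the ball $|x|^2\le\min(u^2,\ell_u)$ we have $u^{d+2}/\phi(x)\le CK$. By Lemma 5, (9) applies there, with lower bound $cu^{d+2}/(K\phi(x))$. Integrating against $p_1\asymp\phi$ and applying Lemma 4 gives
$$R^*\ge c\,\min\{1,(a/u)^q\}\;\frac{u^{d+2}}K\,\min(u^2,\ell_u)^{d/2}.\tag{10}$$

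The choice $u=K^{1/(d+2)}$ gives $R^*\ge c\min\{1,a^qK^{-q/(d+2)}\}$. This settles the middle regime. It also settles every regime when $K\le a^{d+2}$, or when $K$ is bounded by a constant.

Now let $q\ge d+2$, let $K>a^{d+2}$, and let $K$ be large. If $a^2\ge\ell$ or $q\ge2d+2$, the choice $u=a$ in (10) gives $R^*\ge c\mathcal R$. Otherwise take $u=\sqrt\ell>a$. For large $K$ we have $u^{d+2}\le\sqrt K$, hence $\ell_u\ge c\ell$. Then (10) gives $R^*\ge c\,a^q\ell^{\,d+1-q/2}/K\ge c\mathcal R$.

*A light spike on a wide mode.* It remains to treat $q\le d/2+1$ and large $K$. Put $u=K^{1/d}$ and
$$p_*=\Big(1-\frac1{2u}\Big)\mathcal N(0,I)+\frac1{2u}\mathcal N(0,u^{-2}I).$$
By convexity, $\Lambda_q(p_*)^q\le Cu^{q-1}$. For $|x|\le1$ we have $p_1(x)\asymp1$. Also $|s(x)|\le1$, because $s(x)$ is a convex combination of $-x/2$ and $-x/(1+u^{-2})$.

In $p_1(x)\xi^1=\partial_1p_*-s^1p_*$, the wide component contributes a bounded function. At $y=v/u$, the spike contributes $-\tfrac K2\phi(v)(v^1+s^1/u)$. The $k$-th moment of the spike's contribution under $\mathbb P_x$ is of order $K^ku^{-d}=K^{k-1}$ for $k=2,4$. For large $K$ it follows that $\mathbb E_x(\xi^1)^2\asymp K$ and $\mathbb E_x(\xi^1)^4\le CK^3$.

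By (9), $R_K(p_*,1)\ge c$. Lemma 4 now gives $R^*\ge c\min\{1,a^qK^{-(q-1)/d}\}$. ∎

### A.4 Proof of Proposition 3

Scale so that $T=1$, and take $U=U(Y)$ from Lemma 1 with $q=2d+8$. Constants may depend on $\nu$. We may assume that $K$ is large.

**Step 1: the bias at a point.** Fix $(x,t)$ and put $A=\mathbb E_x[w^2(1+|g|)^2]$. Suppose $A<\infty$. We have $\rho\le A$, $|s|\le\sqrt A\le A$ and $\sqrt{V\rho}\le A+|s|\rho$. With $E=\{\bar w\ge1/2\}$ and $\mathbb E_x\bar\xi=0$,
$$m_K-s=\mathbb E_x\big[\bar\xi\,(\mathbf 1_E/\bar w-1)\big]+\mathbb E_x\big[(\widetilde S_K-S_K)\mathbf 1_E\big]-s\,\mathbb P_x(E^c)+\mathbb E_x\big[\widetilde S_K\mathbf 1_{E^c}\big].$$
We bound the four terms in order.

- Since $|\mathbf 1_E/\bar w-1|\le2|\bar w-1|$, the first is at most $2\sqrt{V\rho}/K$.
- Since $\Gamma\ge K$, we have $|\widetilde S_K-S_K|\le|S_K|^2/(4K)$. On $E$ we have $|S_K|\le2|\overline{wg}|$, so the second is at most $A/K$.
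- By Chebyshev's inequality, the third is at most $4|s|\rho/K$.
- For the fourth, use Cauchy–Schwarz and (2).

Altogether,
$$|m_K-s|\le\frac CK\,(A+|s|\rho)+\big(\mathbb E_x|\widetilde S_K|^2\big)^{1/2}e^{-K/(16\rho)}.\tag{11}$$

We also need the Gaussian transport inequality
$$t|s|^2\le2\log\rho.\tag{12}$$
To prove it, condition on $X_t=x$. By (1) and Jensen's inequality,
$$t|s|^2=\mathbb E[s\cdot(Y-x)]\le\log\mathbb E\big[e^{s\cdot(Y-x)}/w\big]+\log\mathbb Ew=t|s|^2/2+\log\rho.$$

**Step 2: an envelope along the path.** Put $w_t=p(Y)/p_t(X_t)$ and
$$\lambda=\sup_{0<t\le1}\frac{(|B_t|-1/(2U))_+}{\sqrt t}.$$
By (4), $4/w_t$ is at least the mass that $\mathcal N(B_t,tI)$ gives to $\mathbb B(0,1/U)$.

Let $v_0$ be the point of the closed ball $\mathbb B(0,1/(2U))$ nearest to $B_t$. The ball around $v_0$ of radius $\min\{1/(2U),\sqrt t/(1+\lambda)\}$ lies in $\mathbb B(0,1/U)$. On this small ball, $|v-B_t|^2/t\le\lambda^2+3$. Hence
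$$w_t\le C(U+\lambda)^de^{\lambda^2/2}.$$

If $(1+\lambda)\sqrt t\le1/(2U)$, then $\mathbb B(B_t,\sqrt t)\subset\mathbb B(0,1/U)$, and so $w_t\le C_0:=4/\mathbb P(|Z|\le1)$. Otherwise $t^{-1/2}\le2(U+\lambda)^2$. Thus, for all $t\le1$,
$$\max\Big\{w_t(1+|g(Y)|)^2,\;\frac{(w_t-C_0)_+}{\sqrt t}\Big\}\le W:=C(U+\lambda)^{d+2}e^{\lambda^2/2},\tag{13}$$
where we take $C\ge1$.

**Step 3: moments of the envelope.** Condition on $Y$. Fix $\alpha\ge1$ and let $t_j=e^{-j/\alpha^2}$ for $j\ge0$. Apply Lévy's maximal inequality, $\mathbb P(\sup_{t\le t_j}|B_t|>z)\le2\,\mathbb P(|B_{t_j}|>z)$, for each interval $[t_{j+1},t_j]$. This gives
$$\mathbb P(\lambda>\alpha\mid Y)\le2\sum_{j\ge0}\mathbb P(|Z|>\alpha'+h_j),\qquad\alpha'=\alpha e^{-1/(2\alpha^2)},\quad h_j=\frac{e^{j/(2\alpha^2)}}{2U}.$$
Here $\alpha'\ge\alpha/2$ and $\alpha'^2\ge\alpha^2-1$. For $z\ge1/2$ we have $\mathbb P(|Z|>z)\le Cz^{d-2}e^{-z^2/2}$. The $j$-th term is therefore at most $C\alpha^{d-2}e^{-\alpha^2/2-\alpha h_j/2}$.

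Since $\alpha h_j/2\ge\alpha/(4U)+j/(8\alpha U)$, summing a geometric series gives
$$\mathbb P(\lambda>\alpha\mid Y)\le CU\alpha^{d-1}e^{-\alpha^2/2-\alpha/(4U)}.$$
Integrating this tail bound, for each fixed $k\ge1$,
$$\mathbb E\big[(U+\lambda)^ke^{\lambda^2/2}\mid Y\big]\le C_kU^k+C_kU\int_1^\infty(U+\alpha)^{k+1}\alpha^{d-1}e^{-\alpha/(4U)}d\alpha\le C_kU^{k+d+2}.$$
Because $\log(eW)\le C(U+\lambda)^2$, the choice $k=d+6$ gives
$$\mathbb E[W\log^2(eW)]\le Ca^{2d+8}.\tag{14}$$

**Step 4: the bias along the path.** Let $\mathcal F_t=\sigma(X_{t'}:t'\ge t)$. Let $M\ge1$ be the supremum over $t\in(0,1]$ of a regular version of the reverse martingale $\mathbb E[W\mid\mathcal F_t]$. Doob's inequality gives $\mathbb P(M>2z)\le z^{-1}\mathbb E[W\mathbf 1_{W>z}]$. Integrating against $\log(ez)\,dz$ and using (14),
$$\mathbb E[M\log(eM)]\le Ca^{2d+8}.\tag{15}$$

By the Markov property, $Y$ has the same conditional law given $\mathcal F_t$ as given $X_t$. So (13) and Jensen's inequality show that, almost surely and for almost every $t$, at the point $(X_t,t)$,
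$$\rho\le A\le M,\qquad(\rho-C_0)_+\le\sqrt t\,M.$$
With (12), this gives
$$|s|\rho\le C_0|s|+|s|(\rho-C_0)_+\le C_0M+M\sqrt{2\log M}.$$

Define
$$D^2=\int_0^1|m_K(X_t,t)-s_t(X_t)|^2dt,\qquad J^2=\int_0^1\mathbb E_{X_t}|\widetilde S_K|^2dt.$$
Then $\mathbb EJ\le\sqrt{\mathcal L_0}\le K^{\nu/2}$, and (11) gives
$$D\le\frac{CM\log(eM)}K+Je^{-K/(16M)}.$$

Let $n=K/((16+8\nu)\log K)$. On $\{M\le n\}$ the last term is at most $JK^{-1-\nu/2}$, whose mean is at most $1/K$. For large $K$ we have $n\log(en)\ge cK$, so (15) gives $\mathbb P(M>n)\le Ca^{2d+8}/K$. Therefore
$$\mathbb E\min\{1,D\}\le Ca^{2d+8}/K.\tag{16}$$

**Step 5: from drift error to total variation.** Let $\mathbb P$ be the measure carrying $\widehat X$. Put $\delta_0=\mathrm{TV}(\operatorname{Law}\widehat X_0,p_1)$ and
$$e_\tau=s_\theta(\widehat X_\tau,1-\tau)-s_{1-\tau}(\widehat X_\tau).$$
Let $\eta$ be the first time at which $\int_0^\tau|e|^2$ reaches $1$, capped at time $1$. Novikov's condition holds up to $\eta$. By Girsanov's theorem there is a measure $\mathbb Q$, with the same law for $\widehat X_0$, under which $B'_\tau=\widehat B_\tau+\int_0^{\tau\wedge\eta}e$ is a Brownian motion, and
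$$\frac{d\mathbb P}{d\mathbb Q}=e^{N-\langle N\rangle/2},\qquad N=\int_0^\eta e\cdot dB',\qquad\langle N\rangle=\int_0^\eta|e|^2\le1.$$

Let $X'$ solve the exact reverse equation, started at $\widehat X_0$ and driven by $B'$. Its drift is smooth before time $1$. From any starting point the solution is a mixture of Brownian bridges, so it is pathwise unique and extends continuously to time $1$. Hence $X'=\widehat X$ up to time $\eta$. Under $\mathbb Q$, the law of $X'$ is within $\delta_0$ of the law of $(X_{1-\tau})_{\tau\le1}$.

Use $(1-e^z)_+\le|z|$ and the Burkholder–Davis–Gundy bound $\mathbb E_{\mathbb Q}|N|\le C\,\mathbb E_{\mathbb Q}\langle N\rangle^{1/2}$. Since $\eta<1$ forces $\langle N\rangle=1$,
$$\mathrm{TV}(\mathbb P,\mathbb Q)+\mathbb Q(\widehat X\ne X')\le\mathbb E_{\mathbb Q}\big[|N|+\tfrac12\langle N\rangle\big]+\mathbb Q(\langle N\rangle=1)\le C\,\mathbb E_{\mathbb Q}\langle N\rangle^{1/2}.$$
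Finally, $\langle N\rangle^{1/2}$ is at most the minimum of $1$ and the $L^2(d\tau)$ norm of $s_\theta-s$ along $X'$. By the triangle inequality, its mean is at most $\delta_0+\varepsilon+\mathbb E\min\{1,D\}$. With (16), this proves the bound for the path laws, and hence for the endpoints. ∎

### A.5 Proof of Proposition 4

Here $g(y)=-y$ and $s_t(x)=-x/(1+t)$. Write $e_K=m_K-s_t$.

**(i)** The weights decrease with $|y_i|$, so Chebyshev's sum inequality gives $|S_K|\le K^{-1}\sum_i|y_i|$. Thus $\mathbb E_x|S_K|^2\le|x|^2+dT$. In particular $m_K$ has linear growth, the sampler exists, and Proposition 3 applies for large $K$.

Put $v_t=(1+t)(1+2t)$. Gaussian integration gives
$$f_t(x):=\mathbb E\big[e^{-|Y|^2/2}\mid X_t=x\big]=\Big(\frac{1+t}{1+2t}\Big)^{d/2}e^{-|x|^2/(2v_t)},$$
$$p_t\rho_t=(2\pi)^{-d/2}f_t,\qquad\nabla\rho_t=\frac{2t}{v_t}\,x\,\rho_t,\qquad A\le C(1+|x|)^2\rho_t.$$
Without clipping, (11) holds for every $t$. Hence
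$$|e_K|\le C_T\min\{1+|x|,\;(1+|x|)^2\rho_t(x)/K\}.\tag{17}$$

The function $f_t$ solves the backward equation of the exact reverse process. By Itô's formula,
$$\mathbb Ef_0(\widehat X_T)-\mathbb Ef_0(Y)=\int_0^T\mathbb E\big[(e_K\cdot\nabla f_t)(\widehat X_{T-t})\big]dt.\tag{18}$$
By (17) and the Gaussian decay of $\nabla f_t$, we have $\sup_{x,\,t\le T}|e_K\cdot\nabla f_t|\to0$. The path laws are $O(1/K)$ apart by Proposition 3. Replacing $\widehat X_{T-t}$ by $X_t$ therefore changes (18) by $o(1/K)$.

Theorem 2.1 of Deligiannidis et al. (2024), applied to each coordinate of $g$, states that
$$Ke_K\to-\mathbb E_x[w^2(g-s_t)],$$
provided that $w^2|g-s_t|$ has a finite moment of some order above one and $w$ has a finite negative moment. Both conditions hold here. The limit equals $-\tfrac12\nabla\rho_t$.

By (17), dominated convergence applies, and $K$ times (18) tends to
$$(2\pi)^{-d/2}\int_0^T\frac t{v_t^2}\int|x|^2f_t(x)^2\,dx\,dt\ \ge\ c\int_{T/2}^Tt\,v_t^{d/2-1}dt\ \ge\ cT^d.$$
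Since $0\le f_0\le1$, the left side of (18) is at most the total variation error.

**(ii)** Write $y_i=x+\sqrt t\,Z_i$ and $\hat x=x/|x|$. The vector $-S_K$ is a convex combination of the $y_i$, so
$$-e_K\cdot\hat x\ \ge\ \frac{t|x|}{1+t}-\sqrt t\;\mathbb E\max_i(-Z_i\cdot\hat x)\ \ge\ \frac{t|x|}{1+t}-\sqrt{2t\log K}.$$
Thus $|e_K|\ge1$ whenever $|x|\ge\frac{1+t}t\big(1+\sqrt{2t\log K}\big)$. Under $p_t=\mathcal N(0,(1+t)I)$, this event has probability $K^{-1-1/t+o(1)}$. ∎

## Appendix B. Details on the benchmark energies

Constants here may depend on the energy and on $T$. Shift the energy so that $\mathcal E\ge1$, and let $d_{ij}$ denote the distances between particles. Then:

- For the Gaussian mixture, $\mathcal E\asymp1+|y|^2$ and $|g|\le C(1+|y|)$.
- For the double well, $\mathcal E\asymp1+|y|^4$ and $|g|\le C(1+|y|^3)$.
- For Lennard-Jones, $\mathcal E\asymp1+|y|^2+\sum d_{ij}^{-12}$ and $|g|\le C(1+|y|+\sum d_{ij}^{-13})$.

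In each case $|g|\le C\mathcal E^2$ and $\int e^{-\mathcal E/2}<\infty$. Hence $p$ is Lipschitz and every $\Lambda_q$ is finite.

Let $\mathcal E_*=\min_i\mathcal E(y_i)$. The $i$-th normalized weight is at most $e^{-(\mathcal E(y_i)-\mathcal E_*)}$, so $|S_K|\le CK\mathcal E_*^2$. For $K\ge48$ we have $\mathcal E_*^4\le\prod_{i\le48}\mathcal E(y_i)^{1/12}$. By independence,
$$\mathbb E_x|S_K|^2\le CK^2\big(\mathbb E_x\mathcal E^{1/12}\big)^{48}.$$

It remains to bound the moments of $\mathbb E_{X_t}\mathcal E^{1/12}$ uniformly in $t\le T$. The polynomial terms are immediate, because $Y$ has all moments. For the singular terms, particles move in three dimensions, so
$$\mathbb E_x\,d_{ij}^{-1}\le C/\max\{\sqrt t,\,d_{ij}(x)\}.$$
Also $d_{ij}(Y)\le(1+2|Z|)\max\{\sqrt t,\,d_{ij}(X_t)\}$. Hence $\mathbb E_{X_t}d_{ij}^{-1}\le C(1+|Z|)/d_{ij}(Y)$, which has moments of all orders. We conclude that $\mathcal L_0\le CK^2\le K^3$ for large $K$. ∎
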